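# Online Network Utility Maximization with Elastic and Inelastic Agents: An Exponential Barrier to $\sqrt T$ Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Network Utility Maximization (NUM) with $K$ agents whose utilities must be learned from noisy feedback over $T$ rounds. Regret of order $\mathrm{poly}(K)\sqrt T$ is achievable, up to logarithms, when all utilities are concave (elastic) and also when all are of threshold type (inelastic). We prove that this fails when the two features meet. Suppose each agent has a minimum requirement followed by diminishing returns. Even on a single link, the optimal coefficient of $\sqrt T$ is then $2^{K/2}$, up to factors polynomial in $K$ and $\log T$. If only polynomial dependence on $K$ is allowed, the optimal exponent of $T$ is exactly $3/5$. One elastic agent among known threshold agents already raises the exponent to at least $4/7$ on a single link, and to exactly $3/5$ in general networks. A single optimistic algorithm attains all our upper bounds.

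## I. Introduction

In NUM, an operator divides capacity among $K$ agents so as to maximize $\sum_i U_i(x_i)$, where $x_i$ is the share of agent $i$ and $U_i$ is its utility. Kelly's theory [1] treats elastic traffic, whose utility is concave. Verma and Hanawal [2] introduced Online NUM (ONUM) for hard real-time traffic. There the utility $\mu_i\mathbb 1\{x\ge\theta_i\}$ is unknown and is learned from Bernoulli rewards.

Real networks carry both kinds of traffic [3]. Capacity left over by real-time flows goes to best-effort flows, and a video stream needs a minimum rate but benefits from more. We therefore consider *gated concave* utilities, which are zero below a threshold and concave above it.

Each pure model has $\tilde O(\mathrm{poly}(K)\sqrt T)$ regret. The objective is a sum and every agent's reward is observed separately, so one might expect the same for the combined model. We show that this is false. Each set of admitted agents induces its own price for the resource. Exponentially many sets can be tied for optimality at different prices, and each of them places an elastic agent at a different point of its unknown utility curve.

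Call the *regret exponent* of a class the infimum of those $\alpha$ for which regret $\mathrm{poly}(K,\log T)\,T^\alpha$ is achievable. Here the margin of Section II is fixed at $1/7$. We obtain the following values.

| Agents | Network | Regret exponent |
|---|---|---|
| All elastic, or all threshold | one link, or general | $1/2$ |
| Gated concave | one link, or general | $3/5$ |
| Threshold, plus one elastic | general | $3/5$ |
| Threshold, plus one elastic | one link | in $[4/7,\,3/5]$ |

The first row is the familiar rate and is listed for comparison. Our contributions are as follows.

- In Section III, we give an algorithm, ONUM-GC, with regret $\tilde O(K^{3/2}\sqrt T+K\min\{\sqrt{\mathcal NT},T^{3/5}\})$. The quantity $\mathcal N\le2^K$ counts the price systems needed to certify optimality.
- In Section IV, we prove our main result: both $2^{K/2}\sqrt T$ and $T^{3/5}$ are unavoidable on a single link. This holds even if the learner is told everything except the utility of one elastic agent.
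- In Section V, we prove the lower bounds for threshold agents with one elastic agent.

### A. Related Work

Elastic and inelastic traffic with *known* utilities is studied in [4], [5]. The closest learning work is [2] and its loss version [6]. Both treat step utilities. In [2], the regret is logarithmic and gap-dependent, given a positive leftover resource and a known lower bound on the means.

For Lipschitz concave utilities, bandit convex optimization gives $\tilde O(\mathrm{poly}(K)\sqrt T)$ regret [7]. Fu and Modiano [8] study concave utilities with queueing delay. Zuo and Joe-Wong [9] obtain $\tilde O(T^{2/3})$ regret for Lipschitz utilities, which excludes jumps. Bachoc et al. [10] obtain $\tilde\Theta(K\sqrt T)$ when the response curves are known. They also show that unknown step curves force linear regret in the worst case, so some margin is necessary. Montanari et al. [11] treat a smooth parametric family.

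The exponent $3/5$ is known for twice-differentiable multimodal rewards of one variable [12]. In our setting no utility has a strictly convex piece, and the regret is $\tilde O(\sqrt T)$ for each fixed $K$. The many local optima must therefore come from admission decisions.

We borrow several tools:

- The first phase of ONUM-GC is the binary search of [2].
- The second phase uses multiscale confidence bands in the style of [13], analyzed by a count similar to the eluder argument of [14].
- Lemma 4 is the standard testing argument of [15].
- Lemmas 5 and 6 use the usual large-digit encoding of constraints in a knapsack.
- Nested scales, as in Lemma 7, appear in lower bounds for parametric optimization [16].
- Theorem 4 uses the explicit Chinese remainder formula [17].

## II. Problem Setting

A network has finitely many links with positive capacities. Each agent $i\in[K]$ uses a nonempty set of links. An allocation $x\in\mathbb R_+^K$ is *feasible* if, on each link, the shares of the agents using it sum to at most its capacity. Let $C_i$ be the smallest capacity among the links of agent $i$. The model of [2] has a single link.

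The utility $U_i:\mathbb R_+\to[0,1]$ is *gated concave*. This means that for some $\theta_i\ge0$ it is zero on $[0,\theta_i)$, and continuous, concave and nondecreasing on $[\theta_i,\infty)$. The agent is *elastic* if $\theta_i=0$. It is a *threshold agent* if $U_i$ equals a constant $\mu_i$ on $[\theta_i,\infty)$. An allocation *serves* agent $i$ if $x_i\ge\theta_i$.

The learner knows the network but not the utilities. In round $t$ it chooses a feasible $x_t$ and observes independent rewards $Y_{t,i}\sim\mathrm{Bernoulli}(U_i(x_{t,i}))$. Let $V$ be the largest total utility of a feasible allocation. The regret is
$$\mathbb E[\mathcal R_T]=TV-\mathbb E\sum_{t=1}^T\sum_{i=1}^KU_i(x_{t,i}).$$

An instance has *margin* $\gamma\in(0,1]$ if, for some optimal allocation, the thresholds of the served agents occupy at most a fraction $1-\gamma$ of every link. This is the leftover condition of [2], normalized by capacity.

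Throughout, $c$ denotes a positive universal constant and $c_k$ a positive constant depending only on $k$. Their values may change between occurrences.

### A. Price Certificates

**Definition 1.** A *certificate* is a tuple $(\ell_1,\dots,\ell_K)$ in which $\ell_i$ is zero below $\theta_i$, affine from $\theta_i$ on, and at least $U_i$ on $[0,C_i]$. It *covers* an allocation $x$ if $\sum_i\ell_i(x_i)\le V+1/T$. Let $\mathcal N$ be the least number of certificates that together cover all feasible allocations.

**Proposition 1.**

1. If at most $G$ agents have $\theta_i>0$, then $\mathcal N\le2^G$.
2. If all agents are threshold agents, then $\mathcal N=1$.
3. On a single link shared by threshold and elastic agents, $\mathcal N$ is at most the number of Pareto-optimal pairs $(\sum_{i\in S}\theta_i,\sum_{i\in S}\mu_i)$, where $S$ ranges over sets of threshold agents.

*Proof.* Fix a set $S$ that can be served. Let $X_S$ be the polytope of feasible allocations with $x_i\ge\theta_i$ on $S$ and $x_i=0$ elsewhere. On $[\theta_i,C_i]$, the function $U_i$ is the infimum of its affine majorants. By Sion's minimax theorem, there are affine majorants $\ell_i$, $i\in S$, with
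$$\max_{x\in X_S}\sum_{i\in S}\ell_i(x_i)\le\max_{x\in X_S}\sum_{i\in S}U_i(x_i)+1/T.$$
Put $\ell_i(y)=\mathbb 1\{y\ge\theta_i\}$ for $i\notin S$. This certificate covers every feasible allocation that serves exactly $S$. Elastic agents are always served, so part 1 follows.

For part 2, take $\ell_i=U_i$.

For part 3, fix a Pareto-optimal set $S$ that fits on the link. Take $\ell_i=U_i$ for all threshold agents. Apply the argument above to the elastic agents, with the capacity left by $S$. The resulting certificate covers every feasible allocation whose served threshold agents have at least the total threshold of $S$ and at most its total mean. ∎

## III. An Algorithm for Gated Concave Utilities

### A. Algorithm ONUM-GC

Set
$$n=\lceil KT/\gamma\rceil,\qquad \Lambda=\ln(3KT/\gamma),\qquad \tau=\lceil\sqrt{T/K}\,\rceil .$$
In this section, *level* $y\in\{0,\dots,n\}$ of agent $i$ stands for the share $yC_i/n$. Intervals are sets of consecutive levels.

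The first phase finds a level $a_i$ from which $U_i$ is concave and below which it is negligible. The second phase maintains the set $\mathcal C_{t,i}$ of concave nondecreasing functions $g:\{a_i,\dots,n\}\to[0,1]$ such that, for every interval $E$,
$$\Big|\sum_{s\in\mathcal T_{t,i}(E)}\big(g(x_{s,i})-Y_{s,i}\big)\Big|\le\sqrt{2\Lambda\,|\mathcal T_{t,i}(E)|}.\tag{1}$$
Here $\mathcal T_{t,i}(E)$ is the set of second-phase rounds $s<t$ with $x_{s,i}\in E$.

For $y\ge a_i$, the index is $\bar U_{t,i}(y)=\max_{g\in\mathcal C_{t,i}}g(y)$, or $1$ if the set is empty. For $y<a_i$ the index is $0$.

> **Algorithm 1: ONUM-GC**
>
> **Input:** the network, $T$, $\gamma$.
>
> 1. For each agent $i$, set $\mathrm{lo}=-1$ and $\mathrm{hi}=n+1$.
>    - While $\mathrm{hi}-\mathrm{lo}>1$, give level $y=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ to agent $i$ alone for $\tau$ rounds. If it returns a reward $1$, set $\mathrm{hi}=y$. Otherwise set $\mathrm{lo}=y$.
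>    - Set $a_i=\mathrm{hi}$.
> 2. In each remaining round, play a feasible vector of levels maximizing $\sum_i\bar U_{t,i}(x_i)$.

Each index is the value of a linear program. On a single link, step 2 is a dynamic program, so the running time is polynomial in $K$, $T$ and $1/\gamma$.

### B. Analysis of ONUM-GC

**Theorem 1.** On every instance with margin $\gamma$, ONUM-GC satisfies
$$\mathbb E[\mathcal R_T]\le c\,\Lambda^{5/2}\Big(K^{3/2}\sqrt T+K\min\big\{\sqrt{\mathcal NT},\ T^{3/5}\big\}\Big).$$

We need two deterministic lemmas, proved in the Appendix. Let $L=\lfloor\log_2n\rfloor+1$, so that $L\le c\Lambda$.

**Lemma 1.** Let $h$ be monotone, and either convex or concave, on an interval of levels. Suppose $\max h-\min h\le v$. For every integer $r\ge1$, the interval splits into at most $3rL$ intervals, on each of which $h$ is within $v/r^2$ of an affine function.

Consider a sequence of levels in an interval $I$. Call a term $x$ *$m$-supported* if there are intervals $E_1,E_2\subseteq I$, each containing at least $m$ earlier terms, with the following property. For all $y_1\in E_1$ and $y_2\in E_2$, the point $y_1$ lies on the closed segment between $x$ and $(x+y_2)/2$.

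**Lemma 2.** In any such sequence, at most $11mL^2$ terms are not $m$-supported.

These lemmas control the total excess of the indices over the true utilities.

**Lemma 3.** Suppose $U_i\in\mathcal C_{t,i}$ for all $t$. Fix $J$ intervals in $\{a_i,\dots,n\}$, and suppose $U_i$ is within $e(I)$ of an affine function on each such interval $I$. To each second-phase round with $x_{t,i}\ge a_i$, assign one of these intervals $I_t\ni x_{t,i}$. Then, summing over these rounds,
$$\sum_t(\bar U_{t,i}-U_i)(x_{t,i})\le4\sum_te(I_t)+c\Lambda^{3/2}\sqrt{JT}.$$

*Proof.* Suppose $x=x_{t,i}$ is $m$-supported in the sequence of rounds assigned to $I=I_t$. Let $g\in\mathcal C_{t,i}$ and put $\xi=2\sqrt{2\Lambda/m}$. Both $g$ and $U_i$ satisfy (1). Hence there are $y_1\in E_1$ with $(g-U_i)(y_1)\le\xi$ and $y_2\in E_2$ with $(g-U_i)(y_2)\ge-\xi$.

Let $\psi$ be $g$ minus the affine approximation on $I$. Then $\psi$ is concave, $\psi(y_1)\le e(I)+\xi$, and $\psi(y_2)\ge-e(I)-\xi$. Write $y_1=(1-s)x+sy_2$ with $0\le s\le1/2$. Concavity gives $\psi(x)\le3(e(I)+\xi)$. Therefore
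$$(\bar U_{t,i}-U_i)(x)\le4e(I)+6\sqrt{2\Lambda/m}.$$

Let $m_t$ be the largest $m$ for which $x_{t,i}$ is $m$-supported, or $0$ if there is none. The excess never exceeds $1$, so it is at most $4e(I_t)+12\sqrt{\Lambda/(m_t+1)}$. By Lemma 2, the $j$-th smallest of the numbers $m_t+1$ is at least $j/(11JL^2)$. Summing over $j\le T$ proves the claim. ∎

*Proof of Theorem 1.* Assume $K\le T$, since otherwise $KT\le K^{3/2}\sqrt T$. The first phase lasts at most $cK\tau\Lambda$ rounds and costs at most $c\Lambda K^{3/2}\sqrt T$.

*The good event.* If $a_i\le n$, a reward was seen at level $a_i$. That level is then at least $\theta_i$, so $U_i$ is concave from $a_i$ on.

A test at a level whose mean exceeds $3\Lambda/\tau$ sees only zeros with probability at most $e^{-3\Lambda}$. For a fixed agent, interval and sample count, $U_i$ violates (1) with probability at most $2e^{-4\Lambda}$, by the Azuma–Hoeffding inequality.

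By a union bound, with probability at least $1-2e^{-\Lambda}$, we have $U_i\le3\Lambda/\tau$ below level $a_i$ and $U_i\in\mathcal C_{t,i}$, for all $i$ and $t$. The complementary event contributes at most $1$ to the regret. We work on the good event.

*Optimism.* Let $x^\star$ be an optimal allocation witnessing the margin. Give each agent that it serves $(1-1/T)x_i^\star+\theta_i/T$, and give the others zero. By concavity, this loses at most $K/T$. It also frees a fraction $\gamma/T\ge K/n$ of each link, so rounding all shares up to levels preserves feasibility.

Put $r_t=V-\sum_iU_i(x_{t,i})$. Comparing the index of the rounded allocation with that of $x_t$ gives
$$r_t\le\frac KT+\frac{3K\Lambda}\tau+\sum_{i:\,x_{t,i}\ge a_i}(\bar U_{t,i}-U_i)(x_{t,i}).\tag{2}$$
The first two terms sum over time to at most $c\Lambda K^{3/2}\sqrt T$. We bound the last term in two ways.

*The bound $T^{3/5}$.* Apply Lemma 1 to $U_i$ with $v=1$ and $r=\lceil T^{1/5}\rceil$. By Lemma 3, each agent contributes at most
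$$4T/r^2+c\Lambda^2\sqrt{rT}\le c\Lambda^2T^{3/5}.$$

*The bound $\sqrt{\mathcal NT}$.* Fix a cover by $\mathcal N$ certificates. For each certificate, the function $H_i=\ell_i-U_i+1/T$ is convex on $\{a_i,\dots,n\}$. At a covered allocation, its value lies in $[1/T,K+2]$.

Split the domain into two parts on which $H_i$ is monotone. Split these into the sets $\{v\le H_i<2v\}$, for $v=2^j/T\le K+2$ with $j\ge0$. Apply Lemma 1 with $r=3$ to each set. Over all certificates, this gives $J\le c\mathcal N\Lambda^2$ intervals, and $e(I)\le H_i/9$ throughout each interval $I$.

In round $t$, use the intervals of a certificate covering $x_t$. For this certificate,
$$\sum_iH_i(x_{t,i})\le r_t+2K/T.$$
By Lemma 3, the last term of (2) sums over time to at most
$$\tfrac49\sum_tr_t+K+cK\Lambda^{5/2}\sqrt{\mathcal NT}.$$
Moving $\frac49\sum_tr_t$ to the left side completes the proof. ∎

**Corollary 1.** ONUM-GC has regret $\tilde O(K^{3/2}\sqrt T)$ if all agents are elastic or all are threshold agents. Its regret is $\tilde O(K2^{K/2}\sqrt T)$ on every instance with margin $\gamma$.

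## IV. Gated Agents on a Single Link

We now show that both branches of Theorem 1 are necessary.

**Theorem 2.** Let $K\ge3$ and $T\ge K^{17K}$. For every policy, there is a single-link instance with $K$ gated concave agents and margin $1/5$ on which
$$\mathbb E[\mathcal R_T]\ge\frac1{100}\sqrt{\frac{2^KT}K}.$$

**Theorem 3.** Let $k\ge1$ be an integer and $T\ge2$. For every policy, there is a single-link instance with at most $3kT^{1/(5k)}$ gated concave agents and margin $1/5$ on which
$$\mathbb E[\mathcal R_T]\ge c_kT^{3/5}.$$

Letting $k$ grow in Theorem 3, and comparing both theorems with Theorem 1, gives our main conclusion.

**Corollary 2.** For gated concave agents on a single link, the regret exponent is $3/5$. For $K\ge3$ and $T\ge K^{17K}$, the minimax regret is $2^{K/2}\sqrt T$ up to factors polynomial in $K$ and $\log T$.

### A. Traps

In every construction, one elastic agent, the *probe*, has an unknown utility. The other agents form the *background* and are known to the learner. We make the best background utility touch a convex curve at many points. The curve is
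$$Q(u)=\max_{0\le\lambda\le1}(2\lambda u-\lambda^2)=\begin{cases}0,&u\le0,\\u^2,&0\le u\le1,\\2u-1,&u\ge1.\end{cases}$$

**Definition 2.** Let $N\ge2$, $\Delta>0$ and $0<\rho\le1/2$. Put $D=1/(8\rho)$, and write the share of the probe as $D+1-u$. A network with its background is an *$(N,\Delta,\rho)$-trap* if, for some $V_0$:

1. every feasible allocation has background utility at most $V_0+\rho Q(u)$;
2. equality is attained at $N$ values $u_1,\dots,u_N\in[\Delta,1/2]$ that are pairwise at least $\Delta$ apart.

**Lemma 4.** For every such trap, there are $N$ elastic utilities for the probe over which every policy has average regret at least
$$\tfrac1{64}\min\big\{\rho\Delta^2T,\ \sqrt{NT}\big\}.$$
For each of these utilities, some optimal allocation gives the probe at least $D+1/2$.

The proof is in the Appendix. The next lemma builds single-link traps in which only prescribed sets of agents are competitive.

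**Lemma 5.** Let each background agent $j$ have an integer weight $w_j\in[1,W]$, where $W$ is an integer. Suppose every set of weight at most $W$ has at most $k$ members. Let $F\ge1$, and let $v_j:[s_j^0,\infty)\to[-F,F]$ be continuous, concave and nondecreasing, with $|s_j^0|\le F$. Suppose that every set $S$ of weight exactly $W$ satisfies
$$\sum_{j\in S}v_j(s_j)\le Q\Big(\sum_{j\in S}s_j\Big)\quad\text{for all }s_j\ge s_j^0.\tag{3}$$
Suppose also that, over all such sets, equality is attained at $N$ totals $\sum_js_j\in[\Delta,1/2]$ that are pairwise at least $\Delta$ apart, where $N\ge2$.

Then there is a single-link $(N,\Delta,\rho)$-trap with $\rho=1/(8(k+1)FW)$. Its instances in Lemma 4 have margin $1/5$. If every $v_j$ is constant, its background consists of threshold agents.

*Proof.* Put $B=4(k+1)F$, so that $\rho=1/(2BW)$ and $D=BW/4$. Give the link capacity $BW+D+1$. Give agent $j$ the threshold $Bw_j+s_j^0$ and, from there on, the utility
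$$U_j(x)=\rho\big(Bw_j+v_j(x-Bw_j)\big)\in[0,1].$$
Put $V_0=\rho BW$. The background consumes at most $BW+u$. Let $S$ be its served set.

- If $S$ has weight less than $W$, its utility is at most $\rho(BW-B+kF)<V_0$.
- If $S$ has weight $W+i$ with $i\ge1$, then $|S|\le k+i\le(k+1)i$. Hence $u\ge3Bi/4$. The utility is at most $V_0+5\rho Bi/4\le V_0+\rho(2u-1)\le V_0+\rho Q(u)$.
- If $S$ has weight $W$, then $\sum_{j\in S}(x_j-Bw_j)\le u$. Now (3) and the monotonicity of $Q$ give the required bound, with equality at the stated totals.

Finally, $D+1/2$ is at least one fifth of the capacity, which gives the margin. ∎

**Lemma 6.** Partition the agents into $k$ groups, and give agent $j$ a label $e_j\in\{0,\dots,2k\}$. Fix $e^\star\in\{0,\dots,2k^2\}$. There are integer weights $w_j\in[1,W]$, with $W$ bounded in terms of $k$ alone, such that:

- every set of weight at most $W$ has at most $k$ members;
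- a set has weight $W$ if and only if it has one member in each group and its labels sum to $e^\star$.

The proof is in the Appendix.

### B. Tying Many Admission Sets

The following lemma is the core of the construction. It makes every set in a large family touch $Q$ at its own point, although the sets share their agents. The kinks in an agent's utility are indexed by the possible sets of admitted predecessors. The price selects the correct kink, and the contributions then telescope.

Let $\mathcal F$ be a family of $k$-subsets of $[J]$ whose union is $[J]$. Give each $j$ an offset $\delta_j>0$, and write $m(P)=\sum_{j\in P}\delta_j$. Define
$$\mathcal P_j=\{S\cap[j-1]:j\in S\in\mathcal F\},\qquad r_j=\max_{S\in\mathcal F:\,j\in S}m(S\setminus[j-1]).$$

**Lemma 7.** Suppose $m(S)\le1/2$ for all $S\in\mathcal F$, and
$$|m(P)-m(P')|\ge4(k+1)r_j\quad\text{for all }j\text{ and all distinct }P,P'\in\mathcal P_j.\tag{4}$$
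Then there are continuous concave nondecreasing functions $v_j:[-k,\infty)\to[-2k,2k]$ such that each $S\in\mathcal F$ satisfies (3), with equality attained at the total $m(S)$.

*Proof.* For $P\in\mathcal P_j$, put $a=k-|P|\in[1,k]$ and $m=m(P)$. Define
$$\sigma_{j,P}=a(m+\delta_j)-(a+1)m,\qquad \nu_{j,P}=a(m+\delta_j)^2-(a+1)m^2.$$
Both have absolute value at most $k/2$. Set
$$\phi_j(\lambda)=\max_{P\in\mathcal P_j}(\nu_{j,P}-2\lambda\sigma_{j,P}),\qquad v_j(s)=\min_{0\le\lambda\le1/2}\big(\phi_j(\lambda)+2\lambda s\big).$$
The function $v_j$ is continuous, concave and nondecreasing. It lies in $[-2k,2k]$ for $s\ge-k$, and it satisfies $v_j(\sigma_{j,P})\ge\nu_{j,P}$.

Fix $S\in\mathcal F$ and $j\in S$, and put $\lambda=m(S)$. We claim that the maximum defining $\phi_j(\lambda)$ is attained at the true prefix $P_j=S\cap[j-1]$. For $P\in\mathcal P_j$, write $t=m(P)-\lambda$. Expanding gives
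$$\nu_{j,P}-2\lambda\sigma_{j,P}-\lambda^2=a(t+\delta_j)^2-(a+1)t^2=-t^2+2a\delta_jt+a\delta_j^2.\tag{5}$$
For $P=P_j$ we have $|t|\le r_j$, so (5) is at least $-(k+1)r_j^2$. For any other $P$, condition (4) gives $|t|\ge(4k+3)r_j$. Since $\delta_j\le r_j$, expression (5) is then at most
$$-|t|(|t|-2kr_j)+kr_j^2<-(k+1)r_j^2.$$
This proves the claim.

Let $m_i$ be the sum of the offsets of the first $i$ members of $S$, with $m_0=0$. For the $i$-th member $j$,
$$\sigma_{j,P_j}=(k-i+1)m_i-(k-i+2)m_{i-1},$$
$$\nu_{j,P_j}=(k-i+1)m_i^2-(k-i+2)m_{i-1}^2.$$
Both sums telescope:
$$\sum_{j\in S}\sigma_{j,P_j}=\lambda,\qquad\sum_{j\in S}\nu_{j,P_j}=\lambda^2.$$
By the claim, $\sum_{j\in S}\phi_j(\lambda)=-\lambda^2$. Thus, for arbitrary $s_j\ge-k$,
$$\sum_{j\in S}v_j(s_j)\le2\lambda\sum_{j\in S}s_j-\lambda^2\le Q\Big(\sum_{j\in S}s_j\Big).$$
At $s_j=\sigma_{j,P_j}$, the total is $\lambda$ and the left side is at least $\lambda^2=Q(\lambda)$. Hence equality holds there. ∎

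### C. Proofs of the Lower Bounds

*Proof of Theorem 2.* Let $J=K-1$ and $k=\lfloor J/2\rfloor$. Let $\mathcal F$ consist of all $k$-subsets of $[J]$. Put $b=16(k+1)$ and $\delta_j=b^{-j}$.

Then $m(S)\le1/2$ and $r_j\le2b^{-j}$. Distinct subsets of $[j-1]$ have offset sums at least $b^{-(j-1)}/2$ apart, so (4) holds. Likewise, the numbers $m(S)$ are at least $\Delta=b^{-J}/2$ from each other and from zero.

Apply Lemma 7, and then Lemma 5 with $w_j=1$, $W=k$ and $F=2k$. The resulting trap has
$$N=\binom Jk\ge\frac{2^{K-1}}K,\qquad\rho=\frac1{16k^2(k+1)}\ge\frac1{2K^3}.$$
Since $b\le K^4$,
$$\frac N{\rho^2\Delta^4}\le64\cdot2^KK^{16K-10}\le K^{17K}\le T.$$
The minimum in Lemma 4 is therefore $\sqrt{NT}$, and the theorem follows. ∎

*Proof of Theorem 3.* Put $q=\lceil T^{1/(5k)}\rceil$ and $b=16(k+1)q$. Use agents $(g,d)\in[k]\times[q]$, ordered lexicographically, with offsets $d\,b^{-g}$. Let $\mathcal F$ consist of the sets with one agent from each group $g$.

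For an agent $j$ in group $g$, the offset sums of distinct prefixes differ by a nonzero multiple of $b^{-(g-1)}$. Also $r_j\le2qb^{-g}$. Thus (4) holds. The $N=q^k$ totals lie in $[\Delta,1/2]$ and are pairwise at least $\Delta=b^{-k}$ apart.

Apply Lemma 7, Lemma 6 with all labels and $e^\star$ equal to zero, and Lemma 5. This gives a trap with $\rho\ge c_k$ and $\Delta\ge c_k/N$. Since $T^{1/5}\le N\le2^kT^{1/5}$, Lemma 4 gives regret at least $c_kT^{3/5}$. There are $kq+1\le3kT^{1/(5k)}$ agents. ∎

## V. Threshold Agents with One Elastic Agent

The background utilities in Section IV have many linear pieces. We now restrict the background to the step utilities of [2]. A single elastic agent still rules out $\mathrm{poly}(K)\sqrt T$ regret.

### A. A Single Link

**Theorem 4.** Fix an integer $k\ge1$, and let $T$ be sufficiently large. For every policy, there is a single-link instance with margin $1/5$, one elastic agent, and at most $2^{k+3}T^{2/(7k)}$ threshold agents, on which
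$$\mathbb E[\mathcal R_T]\ge c_kT^{4/7}.$$

*Proof.* We make the knapsack compute a square through modular arithmetic. Put $q=\lceil T^{2/(7k)}\rceil$. By Bertrand's postulate, there are primes $p_g\in(2^gq,2^{g+1}q]$ for $g\in[k]$. Put $P=\prod_gp_g$ and $M=\sqrt P$. Then $M$ is within a factor depending only on $k$ of $T^{1/7}$.

Choose integers $d_g$ with $d_gP/p_g\equiv1\pmod{p_g}$. For a residue $r$ modulo $p_g$, define
$$\alpha_g(r)=\{d_gr/p_g\},\qquad\beta_g(r)=\{d_gr^2/p_g\},\qquad e_g(r)=\lfloor2k\beta_g(r)\rfloor,$$
where braces denote the fractional part. Since $\sum_gd_g/p_g\equiv1/P\pmod1$, every integer $R$ satisfies
$$\sum_g\alpha_g(R)\equiv\frac RP,\qquad\sum_g\beta_g(R)\equiv\frac{R^2}P\pmod1.\tag{6}$$

For integers $R\in[-M/2,0]$, consider the integer triple
$$\Big(\sum_g\alpha_g(R)-\frac RP,\quad\sum_g\beta_g(R)-\frac{R^2}P,\quad\sum_ge_g(R)\Big).$$
Its entries lie in $[0,k]$, $[0,k)$ and $[0,2k^2)$, respectively. Hence a set $\mathcal Z$ of at least $M/(8k^4)$ such integers shares one triple $(A,A',e^\star)$.

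Create an agent for each pair $(g,r)$, in group $g$ and with label $e_g(r)$. Take its weight from Lemma 6. In Lemma 5, give it the lower endpoint and the constant value
$$s^0=\frac1{2k}+\frac M2\Big(\alpha_g(r)-\frac Ak\Big),\qquad v=s^0-\frac1{4k}+\frac14\Big(\beta_g(r)-\frac{A'}k\Big).$$
Both are at most $F=2M$ in absolute value.

We verify (3). A set of weight $W$ selects one residue $r_g$ for each $g$, with label sum $e^\star$. By (6) and the Chinese remainder theorem,
$$R=P\Big(\sum_g\alpha_g(r_g)-A\Big)$$
is an integer with these residues. The endpoints of the set sum to $s=(1+R/M)/2$. Its values sum to
$$s-\tfrac14+\tfrac y4,\qquad\text{where }y=\sum_g\beta_g(r_g)-A'.$$

The label sum confines $\sum_g\beta_g(r_g)$ to an interval of length $1/2$. Members of $\mathcal Z$ have $y\le1/4$, so every set of weight $W$ has $y\le3/4$.

By (6), the number $y-(2s-1)^2$ is an integer. It is less than $1$, so $y\le(2s-1)^2$. The total value is therefore at most $\min\{s^2,s\}\le Q(s)$. Since $Q$ is nondecreasing, (3) holds.

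For $R\in\mathcal Z$, we have $y=(2s-1)^2$ and $s\in[1/4,1/2]$, so equality holds. Lemma 5 gives a trap with $N\ge c_kM$, $\Delta=1/(2M)$ and $\rho\ge c_k/M$. By Lemma 4, the regret is at least
$$c_k\min\{T/M^3,\sqrt{MT}\}\ge c_kT^{4/7}.$$
The number of threshold agents is $\sum_gp_g\le2^{k+2}q\le2^{k+3}T^{2/(7k)}$. ∎

**Remark.** On a single link, this obstruction disappears under random perturbation of the means. Consider at most $K$ items with fixed weights and independent values in $[0,1]$ whose densities are at most $\varphi$. The expected number of Pareto-optimal sets is then $O(\varphi K^2)$ [18]. Suppose the means of the threshold agents are drawn in this way and the margin is always $\gamma$. Proposition 1 and Theorem 1 then give ONUM-GC expected regret $\tilde O(K^2\sqrt{\varphi T})$.

### B. General Networks

**Theorem 5.** Let $T\ge2$, $k=\lceil(\log_2T)/5\rceil$ and $K\ge4k^2+1$. For every policy, there is a network instance with margin $1/7$ and $K$ agents, each elastic or of threshold type, on which
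$$\mathbb E[\mathcal R_T]\ge c\,KT^{3/5}/k^4.$$
For $K=4k^2+1$, only one agent is elastic.

*Proof.* For $i\in[k]$ and $\beta\in\{0,1\}$, put $u_i(\beta)=1/(4k)+\beta2^{-i-2}$. For $b\in\{0,1\}^k$, put $u(b)=\sum_iu_i(b_i)\in[1/4,1/2)$. Let $\rho=1/(2k^2)$, so that $D=k^2/4$.

For each $(i,j)\in[k]^2$ and each consistent assignment $b_i=\beta$, $b_j=\beta'$, create a threshold agent with
$$\theta=1+u_i(\beta)/k\in(1,3/2),\qquad\mu=\rho\big(1+u_i(\beta)u_j(\beta')\big).$$
There are at most $4k^2$ such agents. Together with the probe, they share a main link of capacity $k^2+D+1$. Any two agents that disagree on a bit also share a private link of capacity $7/4$, so they cannot both be served.

A served background set is therefore contained in the set $S_b$ of the $k^2$ agents that agree with some $b$. The thresholds in $S_b$ sum to $k^2+u(b)$, and the means sum to $\rho(k^2+u(b)^2)$. A proper subset of $S_b$ has utility below $V_0=\rho k^2$. Hence this is a $(2^k,2^{-k-2},\rho)$-trap.

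Lemma 4 gives regret at least $cT^{3/5}/k^2$. In its instances, the served thresholds of an optimal allocation leave a fraction $1/5$ of the main link and $1/7$ of every private link free.

Take $\lfloor K/(4k^2+1)\rfloor$ disjoint copies, and pad with threshold agents of mean zero on their own links. Draw the probe utilities independently and uniformly. Conditionally on the utilities in the other copies, the learner acts on each copy as a randomized policy. Lemma 4 thus applies to each copy, and the regrets add. ∎

Together with Theorem 1, this gives the exponent $3/5$ for mixtures in general networks. For $4k^2+1\le K\le T^{1/5}$, it also determines the minimax regret as $\tilde\Theta(KT^{3/5})$.

## VI. Conclusion and Future Extensions

Minimum requirements and diminishing returns are much harder to learn together than separately. For gated concave agents on one link, a $\sqrt T$ guarantee must pay for essentially every admission set. Polynomial dependence on the number of agents costs the exponent $3/5$. ONUM-GC attains both rates and recovers $\sqrt T$ regret in the pure models.

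One case is not settled. For pure threshold agents and one elastic agent on a single link, we know only that the exponent lies between $4/7$ and $3/5$. It would also be useful to determine the exact polynomial factors in $K$.

## Appendix

**Proof of Lemma 1.** We may assume $v>0$. The increments of $h$ have a common sign and monotone absolute values. Translate and, if necessary, reflect the interval so that it starts at $0$ and $\sigma_y=|h(y)-h(y-1)|$ is nonincreasing. Then $\sigma_y\le v/y$.

Let $\{0\}$ be one part. Classify the points of each block $2^j\le y<2^{j+1}$ by the pair
$$\big(\lfloor ry/2^j\rfloor,\ \lceil r2^j\sigma_y/v\rceil\big).$$
The two entries are monotone in $y$ and take at most $r$ and $r+1$ values. Each block therefore has at most $2r$ classes, and each class is an interval.

A class has diameter at most $2^j/r$, and its increments differ by at most $v/(r2^j)$. Thus $h$ is within $v/r^2$ of an affine function on it. There are at most $1+2rL\le3rL$ parts. ∎

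**Proof of Lemma 2.** Let $a$ be the $m$-th smallest of the first $2m$ terms. Among later terms equal to $a$, at most $m$ are unsupported, since we can eventually take $E_1=E_2=\{a\}$.

Every other level lies in one of at most $2L$ dyadic shells around $a$. By symmetry, consider a shell on the right,
$$H=\{x\in I:2^j\le x-a<2^{j+1}\}.$$
A later term $x\in H$ is supported whenever $m$ earlier terms lie in $H\cap(-\infty,x]$. Indeed, take that set as $E_1$ and take $E_2=I\cap(-\infty,a]$.

Discard the next $2m$ terms that fall in $H$, and let $b$ be their $m$-th smallest. All later terms of $H$ that are at least $b$ are supported. Split the rest of $H$ into at most $L$ sets
$$H'=\{x\in H:2^i\le b-x<2^{i+1}\}.$$
Discard the next $2m$ terms that fall in $H'$. Any later term $x\in H'$ has $m$ earlier terms of $H'$ weakly to its left or weakly to its right.

In the first case, $x$ is supported as above. In the second case, it is supported by $E_1=H'\cap[x,\infty)$ and $E_2=H\cap[b,\infty)$.

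The number of unsupported terms is at most $3m+2L(2m+2mL)\le11mL^2$. ∎

**Proof of Lemma 4.** Put $\epsilon=\min\{\rho\Delta^2/16,\ \sqrt{N/T}/8\}$. At the share $D+1-u$, define
$$f_0=\tfrac14+\rho-\rho Q(u),\qquad f_j=f_0+\epsilon\Big(1-\frac{4(u-u_j)^2}{\Delta^2}\Big)_+^2.$$
The bumps are continuously differentiable. They are nonzero on disjoint intervals $I_j\subset(0,1)$ of the variable $u$, where their second derivatives are at most $32\epsilon/\Delta^2\le2\rho$. Hence each $f_j$ is concave.

Each $f_j$ vanishes at share zero and equals $1/4+\rho$ at large shares. It is therefore nondecreasing and is a valid elastic utility. On $I_j$, its values lie in $[1/4,3/4]$.

Under $f_j$, the optimum is $V_0+1/4+\rho+\epsilon$. It is attained at $u_j$, where the probe receives at least $D+1/2$. Every round with $u\notin I_j$ costs at least $\epsilon$.

Let $T_j$ count the rounds with $u\in I_j$, and let $\mathbb E_j$ denote expectation under $f_j$. By the chain rule, the Kullback–Leibler divergence from the law of the history under $f_0$ to its law under $f_j$ is at most $\frac{16}3\epsilon^2\,\mathbb E_0T_j$. Also $\sum_jT_j\le T$. Pinsker's and Jensen's inequalities give
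$$\frac1N\sum_j\mathbb E_jT_j\le\frac TN+T\epsilon\sqrt{\frac{8T}{3N}}\le\frac{3T}4.$$
The average regret is at least $\epsilon T/4$, which proves the bound. ∎

**Proof of Lemma 6.** Put $H=(2k^2+1)(k+1)^k$. For agent $j$ in group $g\in[k]$, set
$$w_j=H+(k+1)^{g-1}+e_j(k+1)^k,$$
and set
$$W=kH+\sum_{g=1}^k(k+1)^{g-1}+e^\star(k+1)^k.$$
For any set of at most $k$ agents, the terms other than $H$ sum to less than $H$. Also $kH<W<(k+1)H$. A set of weight at most $W$ thus has at most $k$ members, and a set of weight $W$ has exactly $k$.

For a set with $k$ members, the lowest $k$ digits of its weight in base $k+1$ count its members in each group. The remaining part determines its label sum. This proves both properties.

For $k\ge2$, every $w_j$ is less than $2H\le W$. For $k=1$, an agent with $w_j>W$ belongs to no set of weight $W$ and can be discarded. ∎
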